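\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}
\title{Optimistic Tube MPC for Bilinear Koopman Models:\\ Input-to-State Stability with Respect to the Unexplained Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
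\maketitle

\begin{abstract}
This paper strengthens the input-to-state stability (ISS) guarantee of tube model predictive control (MPC) for bilinear Koopman models with bounded mismatch and a robust control contraction metric. In the existing guarantee, the entire mismatch acts as a persistent input. We add a terminal mode that selects a mismatch function optimistically from a known class, while the metric keeps the plant safe. The class may be any $C^1$-compact set of mismatch functions, or may be generated by any $C^1$-compact set of plants. We call a member regulable if the corrected model determines its steady-state input and can be steered safely and exponentially to the reference, with prescribed constants. If the class has a regulable member, the scheme is recursively feasible and satisfies the constraints. For all regulable members simultaneously, it satisfies an exponential ISS estimate whose input is only the mismatch that the member leaves unexplained. When they are regulable members, the zero function gives the existing type of estimate, and the true mismatch gives exponential convergence of the undisturbed plant. The mismatch need not vanish at the reference, its Lipschitz constant may be arbitrarily large, and no persistent excitation is assumed. Lower bounds show that neither the regularity of the class nor the steady-state condition can be dropped. The price is a nonconvex problem that must be solved globally, and constants that can be very large.
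\end{abstract}

\section{Introduction}
Bilinear Koopman models are a convenient way of turning data from a nonlinear plant into a predictor for model predictive control (MPC) \cite{bruder}. Such a predictor is inexact, and tube MPC accounts for the error by keeping the plant near a nominal prediction. Control contraction metrics \cite{ccm} and their robust versions (RCCMs) \cite{rccm} supply the required feedback and tube \cite{sasfi}. De Jong and Lazar \cite{dJL} developed this approach in the lifted space of a bilinear Koopman model, and Higuchi and Sato \cite{HS1} developed it in the original state space. The main theorem of \cite{dJL} is an input-to-state stability (ISS) estimate
\begin{equation}\label{eq:old}
\|x_k-r^x\|\le\tilde\beta(\|x_0-r^x\|,k)+\tilde\gamma\Big(\max_{j<k}\|w_j-w_j^0\|\Big),
\end{equation}
with $\tilde\beta\in\mathcal{KL}$ and $\tilde\gamma\in\mathcal K_\infty$. Here $r^x$ is the reference, $w_j$ is the model mismatch, and $w_j^0$ is an adjustment of the nominal state chosen by the optimizer. The sequel \cite{dJL2} obtains ISS with a smaller tube and without online geodesics.

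Estimate \eqref{eq:old} treats the mismatch as an arbitrary signal, although it is a fixed function of the state and input. Consequently, it allows a permanent tracking error even for a noise-free plant. Exact convergence is known under proportional error bounds \cite{schimperna1,schimperna2,HS2}, which require the mismatch to vanish at the reference and to have a sufficiently small slope. Offset-free MPC allows a nonzero mismatch at the reference and has been applied to Koopman models \cite{schimperna3}, but its stability theory again concerns small mismatch \cite{kuntz}. Strengthening \eqref{eq:old} to convergence is posed as future work in \cite{dJL}, where a small-gain condition is expected to be needed.

Adaptive control can cope with large uncertainty. Exponential bounds with a finite noise gain are available for unconstrained linear plants \cite{miller,shahab}, and adaptive MPC handles parametric uncertainty in nonlinear plants \cite{sasfi,kohler}. Selecting models that are consistent with the data yields finitely many mistakes at a fixed tolerance \cite{ho}. For nonparametric uncertainty, however, there is an obstruction. Xie and Guo \cite{xieguo} showed that no feedback globally stabilizes all scalar plants in a Lipschitz ball of radius $3/2+\sqrt2$.

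In this paper, we show that equicontinuity of the derivatives is enough to remove the small-gain condition from contraction-based tube MPC. Let $\GG$ be a known class of candidate mismatch functions, and let $r^u$ be the nominal steady-state input. We construct one controller such that
\begin{equation}\label{eq:new}
\|x_k-r^x\|\le \bar c\,\lambda^k\big(\|x_0-r^x\|+\|g(r^x,r^u)\|\big)+\bar c\max_{j<k}\lambda^{k-1-j}\|w_j-g(x_j,u_j)\|,
\end{equation}
with $\lambda<1$, for \emph{every} regulable $g\in\GG$. Regulability (Definition~\ref{def:reg}) means that the model corrected by $g$ determines its steady-state input and can be steered safely and exponentially to the reference, with constants fixed in the design. Our contributions are the following.

\begin{itemize}
\item[\textbf{(C1)}] We add an optimistic terminal mode to RCCM-based tube MPC. If $\GG$ has a regulable member, the scheme is recursively feasible and satisfies the constraints, with the tube radius of \cite{dJL2} (Theorem~\ref{thm:feas}).
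\item[\textbf{(C2)}] We prove \eqref{eq:new} for classes of finite secant dimension (Theorem~\ref{thm:main}). These include all $C^1$-compact classes. They also include the classes generated by $C^1$-compact sets of plants, even if the lifting is only locally Lipschitz.
\item[\textbf{(C3)}] We deduce ISS with respect to the full mismatch and, if the true mismatch is a regulable member of $\GG$, exponential convergence of the undisturbed plant (Corollary~\ref{cor:conv}). For a $C^1$ plant whose mismatch lies in $\GG$ and vanishes at an interior reference, local exponential stability is attained for suitable design constants if and only if the linearization is stabilizable (Corollary~\ref{cor:iff}).
\item[\textbf{(C4)}] We show that, in general, no deterministic controller achieves \eqref{eq:new} if the class is merely uniformly Lipschitz, or if the steady-state condition is dropped (Proposition~\ref{prop:lower}).
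\end{itemize}

\emph{Closest work:} The strongest guarantees that we know for this family of schemes are the ISS result of \cite{dJL2} and the exponential stability result of \cite{HS2}. The former keeps the entire mismatch as an input. The latter imposes contraction for every error permitted by a proportional bound, which is impossible for large bounds (Section~\ref{sec:ex}). Both schemes are much cheaper than ours, and we improve the guarantee by changing the controller.

Several of our ingredients are borrowed. The energy-based tube radius is from \cite{dJL2}, the dual-mode structure from \cite{michalska}, and the screening of inputs from safety filters \cite{wabersich}. Optimistic model selection is an established principle \cite{campi,curi}, and discounted prediction errors are standard in supervisory control \cite{morse}. Our counting argument is a scale-free variant of the packing argument of \cite{ho} and of the eluder dimension \cite{russo}. As in the analysis of quasi-Newton methods \cite{dennis}, it measures the model error only along the steps actually taken, relative to their length.

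Section~\ref{sec:prelim} introduces the model and the contraction certificate, and Section~\ref{sec:class} treats classes of mismatch functions. Section~\ref{sec:mpc} contains the scheme and its guarantees. Section~\ref{sec:comp} discusses computation, Section~\ref{sec:ex} gives an example and the lower bounds, and Section~\ref{sec:concl} concludes.

\subsection*{Notations and basic definitions}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|a\|_M^2:=a^\top Ma$. The operator $\col$ stacks vectors, and $\dist$ is the Euclidean distance to a set. A maximum over an empty index set is zero. For a compact box $\DD$, a closed subset of $C^1(\DD;\R^q)$ is compact exactly when it is bounded and its derivatives are equicontinuous. An eigenvalue $\mu$ of $A$ is uncontrollable for $(A,B)$ if $y^*A=\mu y^*$ and $y^*B=0$ for some $y\ne0$. The letter $c$ denotes positive constants that may change from line to line.

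\section{Preliminaries on Bilinear Koopman Models and Robust Contraction}\label{sec:prelim}
This section fixes the setting, which follows \cite{dJL}, and recalls the contraction inequality. The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k)+\xi_k ,
\end{equation}
where $f$ is unknown and $x_k$ is measured. The exogenous disturbance $\xi_k$ belongs to a set containing zero; it is absent in \cite{dJL}. The constraint sets $\X\subset\R^{n_x}$ and $\UU\subset\R^{n_u}$ are compact, and $f$ is defined on a compact box $\DD\supseteq\X\times\UU$. We abbreviate $p_k:=(x_k,u_k)$.

The lifted state is $z_k=\phi(x_k)\in\R^{n_z}$, where $C\phi(x)=x$ for $C=[I\;\;0]$. The Koopman model and its Jacobians are
\[
f_K(z,u):=Az+B_0u+\sum_{i=1}^{n_u}[u]_iB_iz,\qquad
A(u):=A+\sum_{i=1}^{n_u}[u]_iB_i,\qquad B(z):=B_0+[B_1z\;\cdots\;B_{n_u}z].
\]
The mismatch $w_k:=z_{k+1}-f_K(z_k,u_k)$ is known to the controller from time $k+1$ on.

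\begin{assumption}\label{as:model}
The lifting $\phi$ is locally Lipschitz. There is $\bar w>0$ such that $w_k\in\W:=\{w:\|w\|\le\bar w\}$ for all $p_k\in\X\times\UU$ and all admissible $\xi_k$.
\end{assumption}

\begin{assumption}\label{as:rccm}
There are a closed set $\Z\subseteq\R^{n_z}$ with $C\Z\subseteq\X$, a smooth metric $M$ on $\R^{n_z}$ with $\alpha_1I\preceq M\preceq\alpha_2I$ and $\alpha_1>0$, a bounded continuous gain $K$, and constants $\alpha\in(0,1)$ and $\nu>0$ such that
\begin{equation}\label{eq:rccm}
\big\|\big(A(u)+B(z)K(z)\big)a+a'\big\|^2_{M(f_K(z,u)+w)}\le(1-\alpha)\|a\|_{M(z)}^2+\nu\|a'\|^2
\end{equation}
for all $(z,u,w)\in\Z\times\UU\times\W$ and all $a,a'\in\R^{n_z}$.
\end{assumption}

Inequality \eqref{eq:rccm} is the Schur complement form of the RCCM inequality in \cite{dJL}. The Riemannian distance $d$ of $M$ satisfies
\[
\sqrt{\alpha_1}\,\|z-\bar z\|\le d(\bar z,z)\le\sqrt{\alpha_2}\,\|z-\bar z\| .
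\]
Hence the metric is complete, and any $\bar z$ and $z$ are joined by a minimizing geodesic $\gamma:[0,1]\to\R^{n_z}$ of constant speed. For a nominal input $\bar u$, define
\[
\gamma^u(\tau):=\bar u+\int_0^\tau K(\gamma(\sigma))\gamma'(\sigma)\,d\sigma,\qquad \kappa(\bar z,z):=\gamma^u(1)-\bar u .
\]
Then $\|\kappa(\bar z,z)\|\le c_K\,d(\bar z,z)$, where $c_K:=\sup_z\|K(z)\|/\sqrt{\alpha_1}$.

Let $\TT(a)$ be the set of pairs $(\bar z,\bar u)$ for which $(\gamma(\tau),\gamma^u(\tau))\in\Z\times\UU$ along every minimizing geodesic of length at most $a$ that starts at $\bar z$. The constraint tightening of \cite[Prop.~5]{sasfi} and \cite[Prop.~1]{dJL2} is a way of constructing subsets of $\TT(a)$. The next lemma is known \cite{dJL,dJL2}, and we include its short proof.

\begin{lemma}[Robust contraction]\label{lem:contr}
Let Assumption~\ref{as:rccm} hold, let $(\bar z,\bar u)\in\TT(a)$ and $d(\bar z,z)\le a$, and set $u=\bar u+\kappa(\bar z,z)$. Then $(z,u)\in\Z\times\UU$ and, for all $w\in\W$,
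\[
d\big(f_K(\bar z,\bar u),f_K(z,u)+w\big)^2\le(1-\alpha)\,d(\bar z,z)^2+\nu\|w\|^2 .
\]
\end{lemma}
\begin{proof}
The inclusion holds by the definition of $\TT(a)$. The curve $\tau\mapsto f_K(\gamma(\tau),\gamma^u(\tau))+\tau w$ joins the two successor states, and its derivative is $(A(\gamma^u)+B(\gamma)K(\gamma))\gamma'+w$. Since $\tau w\in\W$, we may integrate \eqref{eq:rccm} over $\tau$. The energy of this curve is at least the squared distance between its endpoints, and the energy of $\gamma$ equals $d(\bar z,z)^2$.
\end{proof}

We use the tube radius $\delta:=\bar w\sqrt{\nu/\alpha}$. The reference satisfies $r^z=\phi(r^x)=f_K(r^z,r^u)$, and the stage cost is $\ell(z,u):=\|z-r^z\|_Q^2+\|u-r^u\|_R^2$ with $Q,R\succ0$.

\begin{assumption}\label{as:term}
The tightened sets $\bar\Z$ and $\bar\UU$ are closed, $\bar\Z\times\bar\UU\subseteq\TT(\delta)$, and $(r^z,r^u)\in\TT(\delta_2)$ for some $\delta_2>\delta$. Moreover, there are $P\succ0$, a gain $\bar K$ and a compact neighborhood $\Z_T\subseteq\bar\Z$ of $r^z$ such that, for $z\in\Z_T$ and $u=r^u+\bar K(z-r^z)$,
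\[
u\in\bar\UU,\qquad f_K(z,u)\in\Z_T,\qquad \|f_K(z,u)-r^z\|_P^2-\|z-r^z\|_P^2\le-\ell(z,u).
\]
\end{assumption}

\begin{remark}\label{rem:radius}
In \cite{dJL}, the reference must satisfy the constraints tightened by $\delta_{\max}=2\sqrt\nu\,\bar w/(1-\sqrt{1-\alpha})$. Since $1-\sqrt{1-\alpha}\le\sqrt\alpha$, we have $\delta_{\max}\ge2\delta$. Thus any $\delta_2\in(\delta,\delta_{\max}]$ is available in that setting.
\end{remark}

Fix $\delta_1\in(\delta,\delta_2)$ and define
\[
V(z):=d(r^z,z),\qquad V^+(z,u):=\max_{w\in\W}V(f_K(z,u)+w),
\]
\[
\Omega:=\{(z,u)\in\R^{n_z}\times\UU: V(z)\le\delta_1,\ V^+(z,u)\le\delta_1\}.
\]
The set $\Omega$ is compact, and $V(z)\le\delta_2$ implies $z\in\Z$. For $V(z)\le\delta_2$ and $u=r^u+\kappa(r^z,z)$, Lemma~\ref{lem:contr} gives $u\in\UU$ and
\begin{equation}\label{eq:recover}
V^+(z,u)^2-\delta^2\le(1-\alpha)\big(V(z)^2-\delta^2\big).
\end{equation}

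\section{Classes of Mismatch Functions}\label{sec:class}
This section describes the prior knowledge used by the controller. A map $g:\DD\to\R^{n_z}$ defines the corrected model
\[
F_g(z,u):=f_K(z,u)+g(Cz,u).
\]
The true mismatch function is $g_f(x,u):=\phi(f(x,u))-f_K(\phi(x),u)$. It satisfies $F_{g_f}(\phi(x),u)=\phi(f(x,u))$.

\subsection{Regulable mismatch functions}
The designer fixes $\rho\in(0,1)$, $c_0\ge1$ and a compact set $\UU_s\subseteq\UU$ of candidate steady-state inputs with $r^u\in\UU_s$.

\begin{definition}[Regulability]\label{def:reg}
The map $g$ is \emph{regulable from} $\X_0\subseteq\X$ if there is $u_g\in\UU_s$ with the following properties.
\begin{enumerate}
\item[(R1)] $\|u-u_g\|\le c_0\|F_g(r^z,u)-r^z\|$ for all $u\in\UU_s$.
\item[(R2)] For every $x\in\X_0$ with $V(\phi(x))\le\delta_1$, there is a sequence $(\zeta_i,v_i)\in\Omega$ with $\zeta_0=\phi(x)$, $\zeta_{i+1}=F_g(\zeta_i,v_i)$ and
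\[
\|\zeta_i-r^z\|+\|v_i-u_g\|\le c_0\rho^i\|\zeta_0-r^z\|,\qquad i\ge0 .
\]
\end{enumerate}
If $\X_0=\X$, we call $g$ \emph{regulable}.
\end{definition}

The input $u_g$ and the sequences in (R2) only have to exist. The controller does not know them, and different maps $g$ need not share a feedback or a Lyapunov function. Increasing $c_0$ or $\rho$ weakens the definition.

\begin{proposition}[Sufficient conditions]\label{prop:reg}
Let Assumptions~\ref{as:model}--\ref{as:term} hold.
\begin{enumerate}
\item[(a)] If $\rho\ge\sqrt{1-\alpha}$ and $\UU_s-r^u$ is orthogonal to $\ker B(r^z)$, then $g=0$ is regulable with $u_g=r^u$ for all sufficiently large $c_0$.
\item[(b)] Let $f$ be $C^1$, and let $f(r^x,u^\star)=r^x$ for some $u^\star\in\UU_s\cap\operatorname{int}\UU$ with $V^+(r^z,u^\star)<\delta_1$. Let $(A_f,B_f)$ be the linearization at $(r^x,u^\star)$, and let $\rho_f$ be the largest modulus of its uncontrollable eigenvalues. Suppose that $\rho>\rho_f$. Suppose also that either $\UU_s=\{u^\star\}$, or $B_f$ is injective and $u^\star$ is the only solution of $f(r^x,u)=r^x$ in $\UU_s$. Then, for all sufficiently large $c_0$, the map $g_f$ is regulable from a neighborhood of $r^x$, with $u_{g_f}=u^\star$.
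\item[(c)] In addition to (b), suppose that the undisturbed plant can be steered asymptotically to $r^x$ from every $x$ with $V(\phi(x))\le\delta_1$, by inputs in $\UU$ such that $V^+(\phi(x_i),u_i)<\delta_1$ at every step. Then $g_f$ is regulable for all sufficiently large $c_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) We have $F_0(r^z,u)-r^z=B(r^z)(u-r^u)$, and $B(r^z)$ is bounded below on the orthogonal complement of its kernel. This gives (R1). For (R2), take $v_i=r^u+\kappa(r^z,\zeta_i)$. By \eqref{eq:recover}, the pairs $(\zeta_i,v_i)$ remain in $\Omega$. Lemma~\ref{lem:contr} with $w=0$ gives $V(\zeta_i)\le\rho^iV(\zeta_0)$. Hence (R2) holds for $c_0\ge\sqrt{\alpha_2}\,(\alpha_1^{-1/2}+c_K)$.

(b) Condition (R1) is trivial if $\UU_s=\{u^\star\}$. Otherwise, the ratio $\|f(r^x,u)-r^x\|/\|u-u^\star\|$ is bounded away from zero near $u^\star$ by injectivity, and on the rest of $\UU_s$ by compactness. Since $\|F_{g_f}(r^z,u)-r^z\|\ge\|f(r^x,u)-r^x\|$, (R1) follows.

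The point $r^x$ is interior to $\X$, because $\Z$ contains a neighborhood of $r^z$. Choose $K_f$ such that $A_f+B_fK_f$ has spectral radius below $\rho$, and a norm in which this matrix has norm below $\rho$. In that norm, the feedback $u=u^\star+K_f(x-r^x)$ contracts $x-r^x$ by the factor $\rho$ on a small open ball $\mathcal N$ around $r^x$. Shrink $\mathcal N$ so that $(\phi(x),u)\in\Omega$ on $\mathcal N$. Since $\phi$ is Lipschitz on $\X$ and $\|x-r^x\|\le\|\phi(x)-r^z\|$, (R2) holds on $\mathcal N$.

(c) The set $S:=\{x:V(\phi(x))\le\delta_1\}\setminus\mathcal N$ is compact. Each of its points is steered into $\mathcal N$ by a finite input sequence with $V^+<\delta_1$. By continuity, the same sequence works for nearby points of $S$. These trajectories stay in $\Omega$, because $V(\phi(f(x,u)))\le V^+(\phi(x),u)$ on $\X\times\UU$. A finite subcover bounds the entry time uniformly. After entry we use the feedback from (b). Since $\Omega$ is bounded and $\|\phi(x)-r^z\|$ is bounded away from zero on $S$, (R2) holds for large $c_0$.
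\end{proof}

\begin{remark}
The steering condition in (c) restricts the amplitude $\bar w$ of the mismatch, but it does not bound its slope. By \eqref{eq:recover}, the contraction feedback reaches $\{V\le\delta'\}$ for any $\delta'>\delta$ while keeping $V^+<\delta_1$. Also, $V^+(\phi(x),u)\le V(\phi(f(x,u)))+2\sqrt{\alpha_2}\,\bar w$. It therefore suffices that the plant can be steered to $r^x$ from $\{V\le\delta'\}$ without leaving $\{V<\delta_1-2\sqrt{\alpha_2}\,\bar w\}$.
\end{remark}

\begin{assumption}\label{as:class}
The class $\GG$ is a compact subset of $C^0(\DD;\R^{n_z})$, its members are $L$-Lipschitz for some $L>0$, and at least one member is regulable.
\end{assumption}

By Proposition~\ref{prop:reg}(a), the last requirement can always be met by including $0$ in $\GG$ and choosing the design constants accordingly. No upper limit is placed on $L$.

\subsection{Secant dimension}
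The next property limits how often a model that fits all earlier data can make an error that is large relative to the length of the current step.

\begin{definition}[Finite secant dimension]\label{def:sec}
The class $\GG$ has \emph{finite secant dimension} if there is $b_0\ge1$ such that, for every $\theta>0$, there are $n_\theta\in\mathbb N$ and $b_\theta\ge1$ with the following property. Let $\Delta\ge0$ and $g\in\GG$. For $l=1,\dots,n$, let $q_l,q_l'\in\DD$ and $h_l=g-\hat g_l$ with $\hat g_l\in\GG$. If
\begin{align}
\max\{\|h_l(q_j)\|,\|h_l(q_j')\|\}&\le\Delta &&\text{for all } j<l,\label{eq:S1}\\
\|h_l(q_l)\|&>b_0\|h_l(q_l')\|+\theta\|q_l-q_l'\|+b_\theta\Delta &&\text{for all } l,\label{eq:S2}
\end{align}
then $n\le n_\theta$.
\end{definition}

The bound $n_\theta$ depends neither on $\Delta$ nor on the step lengths $\|q_l-q_l'\|$. This is what will produce an exponential rate and a linear gain.

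\begin{lemma}[Classes of finite secant dimension]\label{lem:sec}
Let $\GG$ consist of $L$-Lipschitz maps and be a finite union of families $\{g^{\psi}:\psi\in\Psi\}$. Suppose that each $\Psi$ is compact in some space $C^1(\DD;\R^q)$ and that, for some $b_0\ge1$,
\begin{equation}\label{eq:bilip}
\|\psi(p)-\psi'(p)\|\le\|g^\psi(p)-g^{\psi'}(p)\|\le b_0\|\psi(p)-\psi'(p)\|,\qquad \psi,\psi'\in\Psi,\ p\in\DD .
\end{equation}
Then $\GG$ has finite secant dimension.
\end{lemma}
\begin{proof}
Fix $\theta>0$ and set $b_\theta:=\max\{1+b_0,\,16Lb_0/\theta\}$. For a difference $\chi=\psi-\psi'$ of two members of one family and a unit vector $a$, let
\[
S_\chi(q,q',a):=\int_0^1\frac{\partial\chi}{\partial p}\big(q'+\tau(q-q')\big)\,a\,d\tau .
\]
For $a=(q-q')/\|q-q'\|$, this equals $(\chi(q)-\chi(q'))/\|q-q'\|$. The maps $S_\chi$ are equicontinuous on the compact set of all triples $(q,q',a)$. Partition this set into finitely many cells, on each of which every $S_\chi$ varies by at most $\theta/(2b_0)$.

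Take a sequence that satisfies \eqref{eq:S1} and \eqref{eq:S2}. Since $h_l$ is $2L$-Lipschitz, \eqref{eq:S2} implies
\begin{equation}\label{eq:long}
2L\|q_l-q_l'\|>b_\theta\Delta .
\end{equation}
In particular, $a_l:=(q_l-q_l')/\|q_l-q_l'\|$ is defined. Label the index $l$ by the cell of $(q_l,q_l',a_l)$ and by a family that contains $\hat g_l=g^{\psi_l}$.

Suppose that three indices $j<l<i$ have the same label, and set $\chi:=\psi_l-\psi_i$. By \eqref{eq:bilip}, we have $\|\chi\|\le\|h_l-h_i\|\le b_0\|\chi\|$ pointwise. By \eqref{eq:S1}, $\|\chi\|\le2\Delta$ at $q_j$ and at $q_j'$. Together with \eqref{eq:long}, this gives
\[
\|S_\chi(q_j,q_j',a_j)\|\le\frac{4\Delta}{\|q_j-q_j'\|}\le\frac{8L}{b_\theta}\le\frac{\theta}{2b_0}.
\]
Since $j$ and $l$ share a cell, $\|S_\chi(q_l,q_l',a_l)\|\le\theta/b_0$. Using \eqref{eq:S1} for $h_i$ at $q_l$ and $q_l'$, we obtain
\begin{align*}
\|h_l(q_l)\|&\le\Delta+b_0\|\chi(q_l)\|\le\Delta+b_0\|\chi(q_l')\|+\theta\|q_l-q_l'\|\\
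&\le b_0\|h_l(q_l')\|+\theta\|q_l-q_l'\|+(1+b_0)\Delta .
\end{align*}
This contradicts \eqref{eq:S2}. Each label therefore occurs at most twice, and we may take $n_\theta$ to be twice the number of labels.
\end{proof}

\begin{remark}\label{rem:classes}
Lemma~\ref{lem:sec} covers every $C^1$-compact set of mismatch functions, with $g^\psi=\psi$. It also covers $\{g_{\tilde f}:\tilde f\in\mathcal F\}$ for every $C^1$-compact set $\mathcal F$ of plants. In that case $g_{\tilde f}-g_{\tilde f'}=\phi\circ\tilde f-\phi\circ\tilde f'$. Thus \eqref{eq:bilip} holds because $C\phi(x)=x$, with $b_0$ a Lipschitz constant of $\phi$ on a ball containing all values of these plants. In particular, $\phi$ may be a ReLU network. Both kinds of classes are uniformly Lipschitz and compact in $C^0$, and the zero function may be added to either.
\end{remark}

\section{Optimistic Tube MPC Scheme and Theoretical Guarantees}\label{sec:mpc}
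This section contains the controller and the main result. Tube MPC first brings the plant into $\{V\le\delta_1\}$, where the optimistic mode takes over.

\subsection{Robust MPC problems}
\begin{problem}[Tube MPC]\label{prob:tube}
Given the nominal state $\bar z_k$, solve
\begin{align*}
J(\bar z_k):=\min\quad&\|\bar z_{N|k}-r^z\|_P^2+\sum_{i=0}^{N-1}\ell(\bar z_{i|k},\bar u_{i|k})\\
\text{s.t.}\quad&\bar z_{0|k}=\bar z_k,\quad \bar z_{N|k}\in\Z_T,\\
&\bar z_{i+1|k}=f_K(\bar z_{i|k},\bar u_{i|k}),\quad(\bar z_{i|k},\bar u_{i|k})\in\bar\Z\times\bar\UU,\quad 0\le i<N .
\end{align*}
\end{problem}
Let $\X_N$ be the set of $x\in\X$ for which Problem~\ref{prob:tube} is feasible at $\phi(x)$. The nominal state is never reset, so $w_j^0=0$ in the notation of \eqref{eq:old}.

For the second mode, choose the desired rate $\lambda\in(\rho,1)$ and a horizon $H\ge1$ so large that
\begin{equation}\label{eq:H}
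2c_0\rho^{H-1}\le\beta:=\tfrac14\lambda^H\sqrt{\alpha_1/\alpha_2}.
\end{equation}
Set
\[
L_F:=L+\max\Big\{1,\ \|B(r^z)\|,\ \max_{u\in\UU}\|A(u)\|\Big\},\qquad \Gamma:=3c_0L_F .
\]
For $g\in\GG$ and $u\in\UU$, both $F_g(\cdot,u)$ and $F_g(r^z,\cdot)$ are $L_F$-Lipschitz. Since the steady-state input is unknown, we measure progress by the observable quantity
\[
s_k:=\|z_k-r^z\|+\|z_{k-1}-r^z\|+\dist(u_{k-1},\UU_s),\qquad k\ge1 .
\]

\begin{problem}[Optimistic MPC]\label{prob:opt}
At time $k\ge1$, minimize $\eta$ over $\eta\ge0$, $\hat g\in\GG$ and $(\zeta,v)$ subject to
\begin{subequations}
\begin{align}
&\lambda^{k-1-j}\|w_j-\hat g(p_j)\|\le\eta,&&0\le j<k,\label{eq:fit}\\
&\zeta_0=z_k,\quad\zeta_{i+1}=F_{\hat g}(\zeta_i,v_i),\quad(\zeta_i,v_i)\in\Omega,&&0\le i<H,\label{eq:dyn}\\
&\|\zeta_i-r^z\|+\|v_i-u_{k-1}\|\le\Gamma(s_k+\eta),&&0\le i<H,\label{eq:cap}\\
&\|\zeta_H-r^z\|+\|\zeta_{H-1}-r^z\|+\dist(v_{H-1},\UU_s)\le\beta\|z_k-r^z\|.\label{eq:end}
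\end{align}
\end{subequations}
\end{problem}

Among the models that promise progress with moderate effort, Problem~\ref{prob:opt} selects one that best explains the discounted data. By compactness, both problems have minimizers whenever they are feasible. The controller is given in Algorithm~\ref{alg}. Each pass through its second loop is called a \emph{block}, and the blocks start at times $k_0<k_1<\cdots$.

\begin{algorithm}[t]
\caption{Optimistic tube MPC}\label{alg}
\begin{algorithmic}[1]
\State Set $k=0$ and $\bar z_0=z_0$.
\Repeat
\State Solve Problem~\ref{prob:tube}, and let $\bar u_k$ be the first optimal input.
\State Apply $u_k=\bar u_k+\kappa(\bar z_k,z_k)$, set $\bar z_{k+1}=f_K(\bar z_k,\bar u_k)$, and increase $k$ by one.
\Until{$V(z_k)\le\delta_1$}
\Loop
\State Solve Problem~\ref{prob:opt}, and set $i=0$.
\While{$i<H$ and $V^+(z_k,v_i)\le\delta_2$}
\State Apply $u_k=v_i$, and increase $k$ and $i$ by one. \Comment{planned step}
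\EndWhile
\While{$V(z_k)>\delta_1$}
\State Apply $u_k=r^u+\kappa(r^z,z_k)$, and increase $k$ by one. \Comment{recovery step}
\EndWhile
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Recursive feasibility and constraint satisfaction}
Assumptions~\ref{as:model}--\ref{as:class} are in force for the rest of this section. For $g\in\GG$, define the unexplained mismatch and its discounted maximum by
\[
e_j:=w_j-g(p_j),\qquad D_k:=\max_{0\le j<k}\lambda^{k-1-j}\|e_j\| .
\]
Note that $\lambda^{-k}D_k$ is nondecreasing in $k$. Up to the end of the proof of Theorem~\ref{thm:main}, all constants depend only on the model, the assumptions and the design, including $\GG$. They do not depend on $g$, on $x_0$ or on the realized mismatch.

\begin{lemma}[Feasibility of the optimistic problem]\label{lem:feas}
Let $g\in\GG$ be regulable from $\X_0$, let $k\ge1$, and let $p_j\in\X\times\UU$ for all $j<k$. Then
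\begin{equation}\label{eq:input}
\|u_{k-1}-u_g\|\le2c_0L_F(s_k+D_k).
\end{equation}
If also $x_k\in\X_0$ and $V(z_k)\le\delta_1$, then Problem~\ref{prob:opt} is feasible and its optimal value is at most $D_k$.
\end{lemma}
\begin{proof}
Let $\hat u$ be a point of $\UU_s$ nearest to $u_{k-1}$. Since $F_g(z_{k-1},u_{k-1})=z_k-e_{k-1}$,
\[
\|F_g(r^z,\hat u)-r^z\|\le L_F\|\hat u-u_{k-1}\|+L_F\|z_{k-1}-r^z\|+\|z_k-r^z\|+\|e_{k-1}\|\le L_Fs_k+D_k .
\]
By (R1), $\|u_{k-1}-u_g\|\le s_k+c_0(L_Fs_k+D_k)$, which implies \eqref{eq:input}.

For the second claim, take $\hat g=g$, $\eta=D_k$ and the trajectory from (R2). Constraints \eqref{eq:fit} and \eqref{eq:dyn} hold by construction. By (R2) and \eqref{eq:input}, the left side of \eqref{eq:cap} is at most $c_0s_k+2c_0L_F(s_k+D_k)\le\Gamma(s_k+D_k)$. The left side of \eqref{eq:end} is at most $2c_0\rho^{H-1}\|z_k-r^z\|$, so \eqref{eq:end} follows from \eqref{eq:H}.
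\end{proof}

\begin{theorem}[Recursive feasibility and constraint satisfaction]\label{thm:feas}
Let Assumptions~\ref{as:model}--\ref{as:class} hold and let $x_0\in\X_N$. Then every problem encountered by Algorithm~\ref{alg} is feasible, and $(z_k,u_k)\in\Z\times\UU$ for all $k$. In particular, $x_k\in\X$. Moreover, there are constants $\bar k$ and $\bar H$ such that $k_0\le\bar k$, $1\le k_{i+1}-k_i\le\bar H$ for all $i$, and $V(z_k)\le\delta_2$ for all $k\ge k_0$.
\end{theorem}
\begin{proof}
Consider the first mode. Shift an optimal solution of Problem~\ref{prob:tube} and append the terminal feedback. By Assumption~\ref{as:term}, this is a feasible solution at $\bar z_{k+1}$, and $J(\bar z_{k+1})\le J(\bar z_k)-\ell(\bar z_k,\bar u_k)$. The nominal sequence does not depend on the plant, so for the analysis we continue it for all $k$.

On $\Z_T$, the terminal feedback gives $J(z)\le\|z-r^z\|_P^2$. On $\phi(\X_N)$, the function $J$ is bounded because $\phi(\X)$ and $\UU$ are bounded. Since $\Z_T$ is a neighborhood of $r^z$ and $\phi$ is Lipschitz on $\X$, it follows that
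\begin{equation}\label{eq:nominal}
\sum_{k\ge0}\ell(\bar z_k,\bar u_k)\le J(z_0)\le c\|x_0-r^x\|^2 .
\end{equation}
By induction, Lemma~\ref{lem:contr} and Assumption~\ref{as:model} show that the constraints hold for $k<k_0$ and that
\begin{equation}\label{eq:tube}
d(\bar z_k,z_k)^2\le\frac\nu\alpha\max_{j<k}\|w_j\|^2\le\delta^2,\qquad k\le k_0 .
\end{equation}
For $1\le k<k_0$ we have $V(z_k)>\delta_1$, and hence $V(\bar z_k)>\delta_1-\delta$. Each such $k$ contributes at least a fixed positive amount to the sum in \eqref{eq:nominal}. Since $\X$ is bounded, $k_0\le\bar k$.

Now consider a block that starts with $V(z_k)\le\delta_1$, and suppose that the constraints have held so far. Problem~\ref{prob:opt} is feasible by Lemma~\ref{lem:feas}, applied to a regulable member of $\GG$. Its first input is accepted because $(z_k,v_0)\in\Omega$. Every accepted input lies in $\UU$ and leads to a state with $V\le\delta_2$, which belongs to $\Z$. By \eqref{eq:recover}, recovery steps are admissible and preserve $V\le\delta_2$. There are at most $H_r$ of them, where $(1-\alpha)^{H_r}(\delta_2^2-\delta^2)\le\delta_1^2-\delta^2$. The next block again starts with $V\le\delta_1$, so the claims follow by induction with $\bar H:=H+H_r$.
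\end{proof}

Theorem~\ref{thm:feas} does not require the true mismatch to belong to $\GG$. It gives $\|x_k-r^x\|\le\delta_2/\sqrt{\alpha_1}$ for $k\ge\bar k$. For the choices in Remark~\ref{rem:radius}, this is no larger than the ultimate bound $\delta_{\max}/\sqrt{\alpha_1}$ of \cite{dJL}.

\subsection{Stability analysis}
We first analyze one block. Let it start at time $k$, let the next block start at $k'$, and let $(\eta,\hat g,\zeta,v)$ be the selected solution. Let $m\in\{1,\dots,H\}$ be the number of planned steps that are executed. The deviation from the plan up to time $t\in[k,k']$ is
\[
E_t:=\max\{\|z_{k+i}-\zeta_i\|:0\le i\le\min(m,t-k)\},
\]
so that $E_k=0$. For any $g\in\GG$, set $h:=g-\hat g$. Since $z_{j+1}=F_{\hat g}(z_j,u_j)+h(p_j)+e_j$ and $L_F\ge1$,
\begin{equation}\label{eq:dev}
E_{j+1}\le L_FE_j+\|h(p_j)\|+\|e_j\|,\qquad k\le j<k+m .
\end{equation}

\begin{lemma}[One block]\label{lem:block}
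Fix $b_0\ge1$. There are constants $c_1$ and $c_2$ such that the following holds for every block and every $t\in(k,k']$.
\begin{enumerate}
\item[(i)] $s_t\le c_1(s_k+\eta+E_t)$ and $s_{k'}\le\frac14\lambda^{k'-k}s_k+c_1E_{k'}$.
\item[(ii)] Let $\vartheta\in[0,2L]$ and $\Delta\ge\max\{\eta,\|h(p_{k-1})\|\}$. Suppose that, for $k\le j<\min(t,k+m)$, we have $\|e_j\|\le\Delta$ and
\begin{equation}\label{eq:step}
\|h(p_j)\|\le b_0\|h(p_{j-1})\|+\vartheta\|p_j-p_{j-1}\|+\Delta .
\end{equation}
Then $E_t\le c_2(\vartheta s_k+\Delta)$.
\end{enumerate}
The constants do not depend on $\vartheta$ or $\Delta$. For $\vartheta=2L$, inequality \eqref{eq:step} always holds.
\end{lemma}
\begin{proof}
(i) For $k<t\le k+m$, constraints \eqref{eq:cap} and \eqref{eq:end}, together with $\dist(u_{k-1},\UU_s)\le s_k$, give
\[
s_t\le3\Gamma(s_k+\eta)+2E_t .
\]
If $m=H$ and $V(z_{k+H})\le\delta_1$, then $k'=k+H$, and \eqref{eq:end} gives $s_{k'}\le\beta s_k+2E_{k'}$. Since $\beta\le\lambda^H/4$, both claims hold in this case.

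In the other two cases, the deviation is bounded below. If $m<H$, then $V^+(z_{k+m},v_m)>\delta_2$, whereas $V^+(\zeta_m,v_m)\le\delta_1$. Since $V^+(\cdot,v_m)$ is $\sqrt{\alpha_2}L_F$-Lipschitz, $E_{k+m}>(\delta_2-\delta_1)/(\sqrt{\alpha_2}L_F)$. If $m=H$ and $V(z_{k+H})>\delta_1$, then
\[
V(\zeta_H)\le\sqrt{\alpha_2}\,\beta\|z_k-r^z\|\le V(z_k)/4\le\delta_1/4,
\]
and so $E_{k+m}>3\delta_1/(4\sqrt{\alpha_2})$. On the other hand, Theorem~\ref{thm:feas} gives $s_t\le2\delta_2/\sqrt{\alpha_1}+\operatorname{diam}\UU$ for $t>k$. In both cases, therefore, $s_t\le cE_t$ for $k+m\le t\le k'$. This proves (i).

(ii) Let $k\le j<\min(t,k+m)$. By \eqref{eq:cap} and the definition of $s_k$, the points $p_{k-1},\dots,p_j$ lie within distance $\Gamma(s_k+\Delta)+E_j$ of $(r^x,u_{k-1})$. Iterating \eqref{eq:step} at most $H$ times gives
\[
\|h(p_j)\|\le b_0^H\Big[(H+1)\Delta+2H\vartheta\big(\Gamma(s_k+\Delta)+E_j\big)\Big].
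\]
Insert this into \eqref{eq:dev}, and use $\vartheta\le2L$ in the terms containing $\Delta$ and $E_j$. We obtain $E_{j+1}\le c(E_j+\vartheta s_k+\Delta)$ with $c$ independent of $\vartheta$. At most $H$ iterations from $E_k=0$ prove (ii). The last assertion holds because $h$ is $2L$-Lipschitz and $b_0\ge1$.
\end{proof}

We can now state the main result. We use the convention $u_{-1}:=r^u$.

\begin{theorem}[ISS with respect to the unexplained mismatch]\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:class} hold, and let $\GG$ have finite secant dimension. There is a constant $\bar c$ such that, for every $x_0\in\X_N$, the closed loop of \eqref{eq:plant} and Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\|x_k-r^x\|+\|u_{k-1}-u_g\|\le\bar c\,\lambda^k\big(\|x_0-r^x\|+\|g(r^x,r^u)\|\big)+\bar c\max_{0\le j<k}\lambda^{k-1-j}\|w_j-g(x_j,u_j)\|
\end{equation}
for every regulable $g\in\GG$ and every $k\ge0$. If $g\in\GG$ is only regulable from $\X_0$, then \eqref{eq:main} holds with the same $\bar c$ for every $k$ such that $x_0,\dots,x_{k-1}\in\X_0$.
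\end{theorem}
\begin{proof}
It suffices to prove the last statement. Fix $g$, $\X_0$ and $k$, and consider only times $t\le k$. Write $I_0:=\|x_0-r^x\|+\|g(r^x,r^u)\|$.

\emph{Step 1: the first mode.} Let $a_t:=\|z_t-r^z\|+\|u_t-r^u\|$ for $t<k_0$, and let $a_{k_0}:=\|z_{k_0}-r^z\|$. By \eqref{eq:nominal}, \eqref{eq:tube} and the bound on $\kappa$,
\[
a_t\le c\Big(\|x_0-r^x\|+\max_{j<t}\|w_j\|\Big),\qquad t\le k_0 .
\]
Moreover, $\|w_j\|\le\|g(r^x,r^u)\|+La_j+\|e_j\|$ for $j<k_0$. An induction over at most $\bar k$ steps gives $a_t\le c(I_0+\max_{j<t}\|e_j\|)$. By (R1) with $u=r^u$, we have $\|r^u-u_g\|\le c_0\|g(r^x,r^u)\|$. Since $\lambda^t\ge\lambda^{\bar k}$ and $\max_{j<t}\|e_j\|\le\lambda^{-\bar k}D_t$, this proves \eqref{eq:main} when $k\le k_0$. From now on, let $k>k_0$. As $r^u\in\UU_s$, the same bounds give
\begin{equation}\label{eq:s0}
\lambda^{-k_0}s_{k_0}\le c\big(I_0+\lambda^{-k_0}D_{k_0}\big).
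\end{equation}

\emph{Step 2: choice of constants.} Take $b_0$ from Definition~\ref{def:sec}, and then $c_1,c_2$ from Lemma~\ref{lem:block}. Choose $\theta\in(0,2L]$ with $c_1c_2\theta\lambda^{-\bar H}\le1/4$, and take the corresponding $n_\theta$ and $b_\theta$. Finally, set $\Lambda:=1+2Lc_1c_2\lambda^{-\bar H}$, choose an integer $n$ with
\begin{equation}\label{eq:n}
(2\Lambda)^{n_\theta}2^{-n}\le\tfrac12,
\end{equation}
and let $T:=n\bar H$.

\emph{Step 3: bounded growth over $n$ blocks.} We give the index $i$ to the quantities $\eta$, $\hat g$, $h$ and $m$ of block $i$. Consider the blocks $a,\dots,a+n-1$ and a time $t\in(k_a,k_{a+n}]$. Set
\[
\Delta:=2\lambda^{-T}D_t .
\]
Let $i\ge a$ satisfy $k_i<t$. Then $x_{k_i}\in\X_0$, and Lemma~\ref{lem:feas} gives $\eta_i\le D_{k_i}\le\lambda^{-(t-k_i)}D_t\le\Delta$. For $k_a-1\le j<k_i$, constraint \eqref{eq:fit} gives
\begin{equation}\label{eq:past}
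\|h_i(p_j)\|\le\|e_j\|+\|w_j-\hat g_i(p_j)\|\le2\lambda^{-(k_i-1-j)}D_{k_i}\le2\lambda^{-(t-1-j)}D_t\le\Delta,
\end{equation}
because $t-1-j\le t-k_a\le T$. Likewise, $\|e_j\|\le\Delta$ for $k_a\le j<t$. Thus Lemma~\ref{lem:block}(ii) applies with $\vartheta=2L$ to each of these blocks, up to time $\min(t,k_{i+1})$. Combining it with Lemma~\ref{lem:block}(i) at most $n$ times yields
\begin{equation}\label{eq:inter}
s_t\le c\,(s_{k_a}+D_t),\qquad k_a<t\le k_{a+n}.
\end{equation}

\emph{Step 4: contraction over $n$ blocks.} Let $t=k_{a+n}$ in Step~3. Call block $i\in\{a,\dots,a+n-1\}$ \emph{surprising} if there is $j_i\in[k_i,k_i+m_i)$ with
\[
\|h_i(p_{j_i})\|>b_0\|h_i(p_{j_i-1})\|+\theta\|p_{j_i}-p_{j_i-1}\|+b_\theta\Delta .
\]
List the surprising blocks in chronological order, and assign to each the pair $(q,q')=(p_{j_i},p_{j_i-1})$. Then \eqref{eq:S2} holds by definition. Condition \eqref{eq:S1} follows from \eqref{eq:past}, since $k_a-1\le j_i-1<j_i<k_{i'}$ for every later block $i'$. Hence at most $n_\theta$ of the $n$ blocks are surprising.

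Apply Lemma~\ref{lem:block}(ii) with $b_\theta\Delta$ in place of $\Delta$. Use $\vartheta_i=2L$ for surprising blocks and $\vartheta_i=\theta$ for the others. With $y_i:=\lambda^{-k_i}s_{k_i}$, Lemma~\ref{lem:block}(i) gives
\[
y_{i+1}\le\Big(\tfrac14+c_1c_2\vartheta_i\lambda^{-\bar H}\Big)y_i+c_1c_2b_\theta\lambda^{-t}\Delta .
\]
The factor in parentheses is at most $\Lambda$ for surprising blocks and at most $1/2$ for the others. By \eqref{eq:n}, the product of the $n$ factors is at most $1/2$. Therefore
\begin{equation}\label{eq:group}
y_{a+n}\le\tfrac12y_a+c\,\lambda^{-k_{a+n}}D_{k_{a+n}} .
\end{equation}

\emph{Step 5: conclusion.} Choose $l\ge0$ with $k_{ln}<k\le k_{(l+1)n}$. Iterate \eqref{eq:group} over $a=0,n,\dots,(l-1)n$. Since $\lambda^{-t}D_t$ is nondecreasing, we obtain $y_{ln}\le y_0+c\lambda^{-k}D_k$. Inequality \eqref{eq:inter}, the bound $k-k_{ln}\le T$ and \eqref{eq:s0} now give
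\[
s_k\le c\,(\lambda^kI_0+D_k).
\]
Finally, $\|x_k-r^x\|\le s_k$, and \eqref{eq:input} bounds $\|u_{k-1}-u_g\|$. This proves \eqref{eq:main}.
\end{proof}

The proof does not show that the selected models converge to $g$, and it needs no excitation. The controller does not depend on $g$, so all the estimates \eqref{eq:main} apply to the same trajectory. We record three consequences.

\begin{corollary}[ISS and exponential convergence]\label{cor:conv}
Let the assumptions of Theorem~\ref{thm:main} hold, and let $x_0\in\X_N$.
\begin{enumerate}
\item[(a)] If $0\in\GG$ and the design constants are as in Proposition~\ref{prop:reg}(a), then, with no further condition on the plant,
\[
\|x_k-r^x\|\le\bar c\,\lambda^k\|x_0-r^x\|+\bar c\max_{j<k}\lambda^{k-1-j}\|w_j\| .
\]
\item[(b)] If $g_f$ is a regulable member of $\GG$, then
\[
\|x_k-r^x\|\le\bar c\,\lambda^k\big(\|x_0-r^x\|+\|g_f(r^x,r^u)\|\big)+\bar c\,L_\phi\max_{j<k}\lambda^{k-1-j}\|\xi_j\|,
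\]
where $L_\phi$ is a Lipschitz constant of $\phi$ on the bounded set $\X\cup f(\X\times\UU)$.
\item[(c)] If some regulable $g\in\GG$ satisfies $\|w_j-g(p_j)\|\le\frac{\lambda}{4\bar c}\big(\|x_j-r^x\|+\|u_j-u_g\|\big)$ for all $j$, then
\[
\|x_k-r^x\|\le2\bar c\,\lambda^k\big(\|x_0-r^x\|+\|g(r^x,r^u)\|\big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $g=0$. For (b), take $g=g_f$ and note that $e_j=\phi(x_{j+1})-\phi(f(p_j))$. For (c), let
\[
Y_k:=\max_{t\le k}\lambda^{-t}\big(\|x_t-r^x\|+\|u_{t-1}-u_g\|\big).
\]
For $j<k$ we have $\lambda^{-1-j}\|e_j\|\le\frac{\lambda}{4\bar c}(\lambda^{-1}+1)Y_k\le Y_k/(2\bar c)$. Hence \eqref{eq:main} gives $Y_k\le\bar cI_0+Y_k/2$.
\end{proof}

Part (a) is an estimate of the form \eqref{eq:old}. In part (b), the Koopman mismatch enters only through its value at the reference, and its effect decays exponentially. Part (c) shows that convergence survives a small proportional remainder, which may be nonsmooth or time-varying.

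We next consider the setting of proportional error bounds, in which the mismatch vanishes at the reference. Locally, the small-gain condition can then be replaced by a necessary and sufficient one.

\begin{corollary}[Exact condition for local exponential stability]\label{cor:iff}
Let $f$ be $C^1$, $\xi\equiv0$, $f(r^x,r^u)=r^x$ and $r^u\in\operatorname{int}\UU$. Let $\GG$ have finite secant dimension and contain $0$ and $g_f$, and let $\UU_s=\{r^u\}$. Define $\rho_f$ as in Proposition~\ref{prop:reg}, with $u^\star=r^u$.

If $\rho_f<1$, then for $\max\{\rho_f,\sqrt{1-\alpha}\}<\rho<\lambda<1$ and all sufficiently large $c_0$, Algorithm~\ref{alg} achieves
\begin{equation}\label{eq:les}
\|x_k-r^x\|+\|u_{k-1}-r^u\|\le\bar c\,\lambda^k\|x_0-r^x\|,\qquad k\ge0,
\end{equation}
for all $x_0$ near $r^x$. Conversely, if any controller achieves \eqref{eq:les} near $r^x$ for some $\bar c$ and $\lambda<1$, then $\rho_f\le\lambda$.
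\end{corollary}
\begin{proof}
By \eqref{eq:recover}, $V^+(r^z,r^u)^2\le\alpha\delta^2<\delta_1^2$. By Proposition~\ref{prop:reg}(a) and (b), the zero function is regulable and $g_f$ is regulable from a neighborhood $\X_0$ of $r^x$. Also, $g_f(r^x,r^u)=0$. If $x_0$ is close to $r^x$, then $\phi(x_0)\in\Z_T$, so $x_0\in\X_N$, and the closed ball of radius $\bar c\|x_0-r^x\|$ around $r^x$ lies in $\X_0$. Induction on $k$ with the last statement of Theorem~\ref{thm:main} gives \eqref{eq:les} and $x_k\in\X_0$ for all $k$.

For the converse, let $y\ne0$ satisfy $y^*A_f=\mu y^*$ and $y^*B_f=0$. Choose a real vector $a$ with $y^*a\ne0$, and let $x_0=r^x+\tau a$ with $\tau\downarrow0$. By \eqref{eq:les}, all state and input deviations are $O(\tau)$. For fixed $k$, it follows that $y^*(x_k-r^x)=\tau\mu^ky^*a+o(\tau)$. Thus $|\mu|^k|y^*a|\le\bar c\lambda^k\|y\|\|a\|$ for every $k$, and $|\mu|\le\lambda$.
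\end{proof}

\begin{remark}[Convergence rate]
Under the conditions of Proposition~\ref{prop:reg}(c), with $g_f\in\GG$, every rate $\lambda\in(\rho_f,1)$ is attainable in \eqref{eq:main} for $g=g_f$. Indeed, one takes $\rho\in(\rho_f,\lambda)$ and a large $c_0$. When the mismatch vanishes at the reference, Corollary~\ref{cor:iff} shows that even a controller that knows $f$ cannot achieve a rate below $\rho_f$.
\end{remark}

For a class that is only uniformly Lipschitz, the same algorithm still converges, although we obtain no rate.

\begin{proposition}[Convergence for Lipschitz classes]\label{prop:lip}
Let Assumptions~\ref{as:model}--\ref{as:class} hold and let $x_0\in\X_N$. If some regulable $g\in\GG$ satisfies $w_k=g(p_k)$ for all $k$, then $x_k\to r^x$ and $u_k\to u_g$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:feas}, $\eta_i=0$. Hence $h_i$ vanishes at $p_l$ for all $l<k_i$. Let
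\[
\pi_i:=\max_{k_i\le j<k_{i+1}}\ \min_{l<k_i}\|p_j-p_l\| .
\]
Then $\pi_i\to0$, since otherwise the compact set $\DD$ would contain infinitely many uniformly separated points. In block $i$ we have $\|h_i(p_j)\|\le2L\pi_i$, so \eqref{eq:dev} bounds the deviation by $c\pi_i$. Lemma~\ref{lem:block}(i) gives $s_{k_{i+1}}\le s_{k_i}/4+c\pi_i$, and $s_t\le c(s_{k_i}+\pi_i)$ within the block. Thus $s_t\to0$, and \eqref{eq:input} gives $u_t\to u_g$.
\end{proof}

\section{Computational Framework}\label{sec:comp}
As stated, Problem~\ref{prob:opt} uses all past data and optimizes over a function. This section removes the first feature in general, and the second for kernel classes.

First, a finite memory suffices. The proof of Theorem~\ref{thm:main} uses \eqref{eq:fit} only in \eqref{eq:past}, where $k_i-j\le(n-1)\bar H+1\le T$. Deleting constraints does not affect Lemma~\ref{lem:feas}. Theorems~\ref{thm:feas} and~\ref{thm:main} therefore remain valid if \eqref{eq:fit} is imposed only on the last $T$ samples.

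Second, let $\mathcal H$ be the reproducing kernel Hilbert space of a Gaussian kernel, and let
\[
\GG=\Big\{g\in\mathcal H^{n_z}:\ \textstyle\sum_{a=1}^{n_z}\|[g]_a\|_{\mathcal H}^2\le \varrho^2\Big\}
\]
for any $\varrho>0$. On $\DD$, this set is bounded in $C^2$, and it is closed under uniform limits because the ball is weakly compact. It is therefore compact in $C^1$. Problem~\ref{prob:opt} evaluates $\hat g$ only at the stored points and at the $H$ planned points. Let $\mathbf K$ be the Gram matrix of these points. By orthogonal projection onto the span of the corresponding kernel sections, a matrix of values is attained by some $\hat g\in\GG$ exactly when it equals $\mathbf K\Theta$ for some $\Theta$ with $\operatorname{tr}(\Theta^\top\mathbf K\Theta)\le\varrho^2$. Problem~\ref{prob:opt} thus becomes a finite-dimensional program whose size is bounded in time.

The program is nonconvex, and our guarantees use its global minimum. A feasible point whose value $\eta$ is within a fixed factor of the minimum also suffices, since that factor only multiplies $\Delta$ in Step~3. The algorithm further requires geodesics and evaluations of $V^+$. The bound $n_\theta$ from Lemma~\ref{lem:sec} is a covering number, and $\bar c$ grows exponentially with it in our proof. We therefore claim neither real-time tractability nor a smaller numerical ISS gain in Corollary~\ref{cor:conv}(a) than in \cite{dJL,dJL2}.

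\section{Analytical Example and Lower Bounds}\label{sec:ex}
We use the model $f_K(z,u)=u$ with $z=x\in\R$, the sets $\X=\UU=\Z=[-1,1]$ and $\DD=\X\times\UU$, the reference $r^x=r^u=0$, and $\bar w\le1/4$. Assumption~\ref{as:rccm} holds with $M=1$, $K=0$, $\nu=1$ and $\alpha=1/4$, so $\delta=2\bar w$. Take $\delta_1=3\bar w$ and $\delta_2=4\bar w$. Assumption~\ref{as:term} holds with $\Z_T=\bar\Z=[-1+\delta,1-\delta]$, $\bar\UU=\UU$, $\bar K=0$ and $P=Q$.

\paragraph{A mismatch with large slope}
Consider the plants
\begin{equation}\label{eq:scalar}
x_{k+1}=u_k+g(x_k),\qquad |g|\le\bar w,\quad g\text{ is $L$-Lipschitz}.
\end{equation}
Here $V^+(z,u)=|u|+\bar w$. The input $v=-g(x)$ shows that every such $g$ is regulable for any $\rho$, with $\UU_s=\UU$, $u_g=-g(0)$ and $c_0=1+L$. Let $\GG$ consist of those $g$ that also have an $L'$-Lipschitz derivative. This class is compact in $C^1$. For arbitrary $L$ and $L'$, Corollary~\ref{cor:conv}(b) gives
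\[
|x_k|\le\bar c\,\lambda^k\big(|x_0|+|g(0)|\big)\qquad\text{for all }g\in\GG,\ x_0\in\X_N .
\]
For $L'\ge L^2/\bar w$, the class contains $g(x)=\bar w\sin(Lx/\bar w+b)$. The tube controller alone applies $u_k=0$ to this plant. The origin is then not an equilibrium if $\sin b\ne0$, and it is unstable if $b=0$ and $L>1$.

Moreover, for $L\ge1$, no design can guarantee convergence for all error sequences allowed by the bounds $|w_k|\le L|x_k|$ and $|w_k|\le\bar w$. Indeed, the error of magnitude $\min\{|x_k|,\bar w\}$ with the sign of $u_k$ gives $|x_{k+1}|\ge\min\{|x_k|,\bar w\}$. Convergence in this regime has to exploit the fact that the mismatch is a fixed function.

\paragraph{Lower bounds}
The following result concerns all deterministic causal controllers, with unrestricted memory and computation. Part (a) adapts the mechanism of Xie and Guo \cite{xieguo}.

\begin{proposition}\label{prop:lower}
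Neither finite secant dimension nor (R1) can be omitted from Theorem~\ref{thm:main}, whichever deterministic causal controller is used. More precisely:
\begin{enumerate}
\item[(a)] For every such controller and every $x_0$ with $0<|x_0|\le\bar w/2$, there is a plant \eqref{eq:scalar} with $g\in C^1$, $L=9$ and $g(0)=0$ such that $\sup_k|x_k|>\bar w/2$.
\item[(b)] For a model with two states, there is a family of mismatch functions that is bounded in $C^2$ and whose members satisfy (R2) with $c_0=1$, with the following property. For every such controller and every $k\ge1$, some member gives $\|x_k\|\ge\bar w^2/(64k^2)$ from $x_0=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) We define $g$ along the trajectory. As long as $|x_k|\le\bar w/2$, set $g(\pm x_k)=2|x_k|$ if $u_k\ge0$, and $g(\pm x_k)=-2|x_k|$ otherwise. Then $|x_{k+1}|\ge2|x_k|$. The assignments therefore never conflict, and $|x_k|$ exceeds $\bar w/2$ after finitely many steps.

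Add the value $g(0)=0$. The chord from $0$ to $|x_0|$ has slope of magnitude $2$, and the subsequent chords have slopes of magnitude at most
\[
\frac{2(|x_k|+|x_{k-1}|)}{|x_k|-|x_{k-1}|}\le6 .
\]
Join consecutive values by cubic polynomials with zero slope at both ends, which multiplies this bound by $3/2$. Extend $g$ by a constant beyond the last point, and evenly to negative arguments. The resulting function has the stated properties and reproduces the trajectory. It is regulable and lies in the class of all maps in \eqref{eq:scalar} with $L=9$, which satisfies Assumption~\ref{as:class}. Since $|x_0|$ can be arbitrarily small, no constant $\bar c$ satisfies \eqref{eq:main} for this class.

(b) Take $z=x\in\R^2$, $\X=\Z=[-1,1]^2$, $f_K(z,u)=\col(u,0)$ and $M=I$, with the other data chosen as above. Let $b:=\bar w/4$ and $\UU_s=[-b,b]$. Choose a smooth function $\chi$ with $|\chi|\le\bar w/2$ and $\chi(u)=u$ on $[-b,b]$. Choose a smooth function $\psi:\R\to[0,1]$ with $\psi(0)=1$ and support in $(-1,1)$. For $|a|\le b$ and $0<\varepsilon\le b$, set
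\[
g_{a,\varepsilon}(x,u):=\col\Big(-\chi(u),\ \varepsilon^2\big[1-\psi\big((u-a)/\varepsilon\big)\big]\Big).
\]
These maps are bounded by $\bar w$ and are uniformly bounded in $C^2$. Their closure is therefore compact in $C^1$. The constant input $a$ steers any state to zero in one step and keeps it there. Hence (R2) holds with $u_g=a$ and $c_0=1$.

Given $k$, let $\varepsilon=b/(2k)$. Run the controller on the plant with mismatch $\col(-\chi(u),\varepsilon^2)$. The intervals $(u_j-\varepsilon,u_j+\varepsilon)$, $0\le j<k$, have total length at most $b$, so some $a\in[-b,b]$ lies in none of them. The plant with mismatch $g_{a,\varepsilon}$ produces the same trajectory up to time $k$. Thus $\|x_k\|\ge\varepsilon^2=\bar w^2/(64k^2)$, which excludes a uniform exponential estimate.
\end{proof}

\section{Conclusion}\label{sec:concl}
We extended RCCM-based tube MPC for bilinear Koopman models by an optimistic terminal mode. For a known class of finite secant dimension with a regulable member, the scheme is recursively feasible, satisfies the constraints, and obeys an exponential ISS estimate with respect to the mismatch left unexplained by any regulable member. If the true mismatch is such a member, the undisturbed plant converges exponentially to the reference. This requires no proportional error bound, no small Lipschitz constant and no persistent excitation.

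The main open problem is computational. It would be valuable to obtain the same estimate from local or convex optimization, and with moderate constants. We also do not know whether one controller can achieve it without a prescribed class and prescribed regulability constants.

\begin{thebibliography}{99}
\bibitem{bruder} D. Bruder, X. Fu, and R. Vasudevan, ``Advantages of bilinear Koopman realizations for the modeling and control of systems with unknown dynamics,'' \emph{IEEE Robot. Autom. Lett.}, vol.~6, no.~3, 2021.
\bibitem{ccm} I. R. Manchester and J.-J. E. Slotine, ``Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~6, 2017.
\bibitem{rccm} I. R. Manchester and J.-J. E. Slotine, ``Robust control contraction metrics: A convex approach to nonlinear state-feedback $H^\infty$ control,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~3, 2018.
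\bibitem{sasfi} A. Sasfi, M. N. Zeilinger, and J. K\"ohler, ``Robust adaptive MPC using control contraction metrics,'' \emph{Automatica}, vol.~155, 2023.
\bibitem{dJL} T. O. de Jong and M. Lazar, ``Tube MPC for bilinear Koopman models using robust control contraction metrics,'' arXiv:2607.29538, 2026.
\bibitem{HS1} Y. Higuchi and K. Sato, ``Bilinear Koopman-based robust model predictive control for unknown nonlinear systems via contraction metrics,'' arXiv:2607.25658, 2026.
\bibitem{dJL2} T. O. de Jong and M. Lazar, ``A tight tube MPC framework via robust control contraction metrics without online geodesics,'' arXiv:2612.14738, 2026.
\bibitem{schimperna1} I. Schimperna, K. Worthmann, M. Schaller, L. Bold, and L. Magni, ``Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the Koopman framework,'' arXiv:2505.05951, 2025.
\bibitem{schimperna2} I. Schimperna, L. Bold, J. K\"ohler, K. Worthmann, and L. Magni, ``Stability of data-driven Koopman MPC with terminal conditions,'' arXiv:2511.21248, 2025.
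\bibitem{HS2} Y. Higuchi and K. Sato, ``Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds,'' arXiv:2609.34844, 2026.
\bibitem{schimperna3} I. Schimperna, L. Bold, and K. Worthmann, ``Offset-free nonlinear MPC with Koopman-based surrogate models,'' arXiv:2504.10954, 2025.
\bibitem{kuntz} S. J. Kuntz and J. B. Rawlings, ``Offset-free model predictive control: Stability under plant-model mismatch,'' arXiv preprint, 2024.
\bibitem{miller} D. E. Miller, ``Classical discrete-time adaptive control revisited: Exponential stabilization,'' arXiv:1705.01494, 2017.
\bibitem{shahab} M. T. Shahab, ``Adaptive control with set-point tracking and linear-like closed-loop behavior,'' arXiv:2508.12225, 2025.
\bibitem{kohler} J. K\"ohler, ``Certainty-equivalent adaptive MPC for uncertain nonlinear systems,'' arXiv:2603.17843, 2026.
\bibitem{ho} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021; arXiv:2103.11055.
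\bibitem{xieguo} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~12, 2000.
\bibitem{michalska} H. Michalska and D. Q. Mayne, ``Robust receding horizon control of constrained nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~38, no.~11, 1993.
\bibitem{wabersich} K. P. Wabersich and M. N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, vol.~129, 2021.
\bibitem{campi} M. C. Campi and P. R. Kumar, ``Adaptive linear quadratic Gaussian control: The cost-biased approach revisited,'' \emph{SIAM J. Control Optim.}, vol.~36, no.~6, 1998.
\bibitem{curi} S. Curi, F. Berkenkamp, and A. Krause, ``Efficient model-based reinforcement learning through optimistic policy search and planning,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2020.
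\bibitem{morse} A. S. Morse, ``Supervisory control of families of linear set-point controllers, Part 1: Exact matching,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~10, 1996.
\bibitem{russo} D. Russo and B. Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2013.
\bibitem{dennis} J. E. Dennis and J. J. Mor\'e, ``A characterization of superlinear convergence and its application to quasi-Newton methods,'' \emph{Math. Comp.}, vol.~28, 1974.
\end{thebibliography}
\end{document}
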